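# Implicit Rounding for Fast-Forwarding the Underdamped Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized midpoint method of Shen and Lee samples from $p^*\propto e^{-f}$, where $mI\preceq\nabla^2f\preceq LI$, by following a trajectory of the underdamped Langevin diffusion (ULD) for a time of order $\kappa=L/m$. We ask whether such a trajectory can be computed from far fewer than $\kappa$ gradients, and show that it can. Given the Brownian motion, our algorithm follows a stationary trajectory for time $\kappa$, with error $\epsilon\sqrt{d/m}$, using $\sqrt\kappa\,\log\Lambda\cdot\mathrm{poly}(\log\kappa,1/\epsilon)$ gradient queries. The bound is independent of the dimension $d$, and $\Lambda$ is a normalized Lipschitz constant of the Hessian. The same number of queries gives a sample with that Wasserstein error from a cold start. For every fixed $\epsilon<1/2$, the factor $\sqrt\kappa$ is necessary.

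The main tool is a method for rounding $p^*$ with $\tilde O(\sqrt\kappa\log\Lambda)$ queries in any dimension. The rounding matrix is never formed. It is described by the Hessians of $f$ at $O(\log\log\kappa)$ points.

## 1 Introduction

This paper concerns the number of gradient evaluations needed to compute a trajectory of the diffusion
$$
dv(t)=-2v(t)\,dt-u\nabla f(x(t))\,dt+2\sqrt u\,dB_t,\qquad dx(t)=v(t)\,dt,\qquad u=1/L. \tag{1}
$$
Its position converges to $p^*\propto e^{-f}$ on the time scale $\kappa$. Shen and Lee [23] measure errors in units of $D=\sqrt{d/m}$, which makes the problem invariant under scaling and under tensor powers of $f$. Their method reaches error $\epsilon D$ with $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ queries. They single out the case of constant $\epsilon$, and suggest by a random walk heuristic that $\kappa$ is the barrier in high dimension.

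Their proof gives more than a sample: the output is close to the solution of (1) driven by the same Brownian motion. Later samplers get below $\kappa$ by replacing (1) with a process that mixes faster. This leaves open whether the barrier is real for (1) itself.

> *Does it take about $\kappa$ gradients to compute where ULD will be after time $\kappa$?*

There are reasons to expect so. Standard explicit integrators are unstable for steps much longer than $1$. Long implicit steps are stable, but they miss the force that the fast coordinates exert on the slow ones. For example, on a very thin triangle, long projected steps spread the long coordinate uniformly, although its true density is linear.

We show that the answer is no. At constant accuracy the complexity is $\sqrt\kappa$, up to logarithmic factors that do not involve $d$. This also gives a dimension-free sampler with the optimal power of $\kappa$. To our knowledge, it is the first one for general non-Gaussian targets. Table 1 gives a comparison.

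| Algorithm | Queries at constant $\epsilon$ | Follows (1) |
|---|---|---|
| Randomized midpoint [23] | $\tilde O(\kappa^{7/6})$ | yes |
| Low-friction ULD [1, 18] | $\tilde O(\kappa^{5/6})$ | no |
| Path-space rejection [7] | $\tilde O(\kappa^{2/3}d^{1/3})$ | no |
| Path-space rejection, Lipschitz Hessian [7] | $\tilde O\big(\sqrt\kappa+\mathrm{poly}(\Lambda)(d^{1/5}+\kappa^{1/3}d^{2/11})\big)$ | no |
| Accelerated samplers from a warm start (see [25, Table 1]) | $\tilde O(\sqrt\kappa\,d^{1/4})$ | no |
| **This paper** | $\tilde O(\sqrt\kappa\log\Lambda)$ | yes |
| **Lower bound (this paper)** | $\Omega(\sqrt\kappa)$ | |

*Table 1: Gradient complexity for error $\epsilon D$. The second row puts $\varepsilon=\epsilon\sqrt d$ in the bound $\tilde O(\kappa^{5/6}d^{1/3}\varepsilon^{-2/3})$. Rows three to five hold in stronger metrics and depend only logarithmically on the accuracy.*

Our result has three limitations. Unlike [23], we assume a Lipschitz Hessian, although its constant enters only through a logarithm. We do not know whether that factor can be removed. From a start far from equilibrium, we follow the trajectory only after the initial transient. Finally, the exponents of $\log\kappa$ and $1/\epsilon$ are large, so the algorithm is not practical as it stands.

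### 1.1 Contributions

The algorithm has three layers.

1. **Rounding.** We construct a matrix $M$ that describes the shape of $p^*$ in all but a small fraction of directions. Each round raises the distortion to the power $3/4$ and only doubles the description of $M$. A linear system or proximal step involving $M$ is one convex program of condition number $\kappa$, so the costs of the rounds do not multiply.
2. **Sampling.** In the geometry of $M$, we replace $p^*$ by a nearby distribution of condition number $\mathrm{poly}(\log\kappa,1/\epsilon)$. Sampling then takes only that many convex programs.
3. **Simulation.** We reverse the usual reduction and compute a trajectory by sampling. Each relaxation time takes $\mathrm{poly}(1/\epsilon)$ samples.

### 1.2 Paper Organization

Section 2 reviews earlier work, and Section 3 fixes the assumptions. Section 4 gives the algorithms and theorems. The proofs are in the appendices: computing with implicit matrices (A), the discretization error (B), the rounding (C), the sampler (D), the main result (E), and the lower bound (F).

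## 2 Background

### 2.1 Simulating the Process

For a fixed time horizon and fixed $m$ and $L$, Cao, Lu and Wang [4] proved that the strong order $3/2$ of the randomized midpoint method is optimal. Their bound does not address the growth of the cost with $\kappa$. Deterministic midpoint rules can have better error in distribution [6], but their complexity is also at least linear in $\kappa$. Stabilized integrators attain $\sqrt\kappa$ on Gaussian targets [21].

Our outer loop follows the heterogeneous multiscale method [13], which estimates an averaged drift by sampling the fast variables. Here the samples come from the restricted Gaussian oracle of [15]. Pathwise estimates for averaged dynamics along a prescribed slow coordinate appear in [16]. Qualitative stability of diffusions with log-concave invariant measures is proved in [2].

### 2.2 Accelerating and Preconditioning the Sampler

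With low friction, ULD converges at an accelerated rate in $L^2$ [5] and in entropy [18]. Turning this into an algorithm has cost extra powers of $\kappa$ or $d$ [1, 7]. At fixed $\kappa$, sampling in total variation takes $d^{o(1)}$ queries [20] but more than polylogarithmically many [25]. So our dimension-free bound has no analogue in that metric.

Rounding algorithms usually estimate a covariance matrix explicitly, at a cost polynomial in $d$; see [14, 17] for recent work. Our iteration is modeled on Milman's isomorphic symmetrization [19], which Dadush and Vempala [11] made algorithmic in time $2^{O(d)}$. We use sums and parallel sums of matrices [3] in place of intersections and convex hulls. Running Langevin steps on a Moreau envelope is the method of [12]. Our Lemma 12 is related to the regular ellipsoids for non-symmetric bodies in [24]. Our lower bound adapts the block Krylov argument of [10].

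## 3 Notations and Definitions

We write $C$ and $c$ for large and small universal constants, and $Z$ for a standard Gaussian vector. Let $\|w\|_M^2=w^TMw$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The parallel sum of positive definite matrices is $M:N=(M^{-1}+N^{-1})^{-1}$. It satisfies
$$
\|w\|_{M:N}^2=\min_a\ \|w-a\|_M^2+\|a\|_N^2. \tag{2}
$$

### 3.1 Assumptions on $f$

We assume that $mI\preceq\nabla^2f\preceq LI$ and that
$$
\|\nabla^2f(x)-\nabla^2f(y)\|_F\le\Lambda m^{3/2}\|x-y\|. \tag{3}
$$
This is Assumption 1 of [7]. Like $\kappa$, the number $\Lambda$ is invariant under rescaling of $x$ and under tensor powers. We use (3) only to evaluate Hessians: by finite differences, and at approximately computed points.

The algorithm knows $m$, $L$, $\Lambda$ and, as in [23], the minimizer $x^*$. It has a gradient oracle and exact real arithmetic. We take $\kappa,\Lambda\ge2$. After rescaling and translating, we assume from now on that
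$$m=1,\qquad L=\kappa,\qquad x^*=0,\qquad f(0)=0,\qquad D=\sqrt d.$$

### 3.2 Wasserstein Distance

$W_2(\nu,q)$ is the least value of $\|X-Y\|_{L^2}$ over couplings of $\nu$ and $q$. We use the following standard facts [9]. Let $q\propto e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and $\mu$-strongly convex with minimum $V(0)=0$. Talagrand's inequality says that
$$
W_2^2(\nu,q)\le\frac2\mu\,\mathrm{KL}(\nu\,\|\,q).
$$
Also, $\mathrm{Cov}(q)\preceq I/\mu$. Integration by parts gives $\mathbb E_qV\le d$, $\mathbb E_q\|X\|^2\le d/\mu$ and $\mathbb E_q\|\nabla V\|^2=\mathbb E_q\Delta V$.

## 4 Algorithms and Results

### 4.1 Underdamped Langevin Diffusion

The stationary law of (1) is $\bar p=p^*\otimes N(0,uI)$. The process contracts as follows.

**Lemma 1** ([8, Theorem 5 and its proof]). *For two solutions of (1) with the same Brownian motion, almost surely*
$$\|\Delta x(t)\|^2+\|\Delta x(t)+\Delta v(t)\|^2\le e^{-t/\kappa}\big(\|\Delta x(0)\|^2+\|\Delta x(0)+\Delta v(0)\|^2\big),$$
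*where $\Delta$ denotes the difference of the two solutions.*

### 4.2 Implicit Rounding

We first define the shape that we want to approximate. Let
$$
g(z)=\min_{x-x'=z}f(x)+f(x'),\qquad K=\{z:g(z)\le d\}.
$$
The function $g$ is even and convex, and $\|z\|^2/4\le g(z)\le\kappa\|z\|^2/4$. Hence $K$ is a symmetric convex body between the balls of radii $2\sqrt{d/\kappa}$ and $2\sqrt d$. Write $\|\cdot\|_K$ for its norm and $\|\cdot\|_{K^\circ}$ for the dual norm. The theorem of Figiel and Tomczak-Jaegermann, combined with Pisier's bound on the $K$-convexity constant, gives the following.

**Lemma 2** ([22, Chapters 2 and 3]). *If a symmetric convex body $K$ lies between two centered balls with radius ratio $\sqrt\kappa$, there is $A\succ0$ such that*
$$
\mathbb E\|A^{1/2}Z\|_K^2\le\ell^2,\qquad \mathbb E\|A^{-1/2}Z\|_{K^\circ}^2\le\ell^2d^2,\qquad\text{where }\ell^2=C\log\kappa\ge1. \tag{4}
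$$

We fix such an $A$ for the analysis. The algorithm does not know it. We measure how far $M$ is from $A^{-1}$ by the two numbers
$$
\Phi_\pm(M)=\frac1d\operatorname{tr}\big(A^{1/2}MA^{1/2}\big)^{\pm1/2}.
$$

> **Algorithm 1: Implicit rounding**
>
> 1. Set $M_0=\sqrt\kappa\,I$ and $k=\lceil\log_{4/3}\log_2\kappa\rceil$.
> 2. For $j=0,\dots,k-1$, with $\rho_j=4\kappa^{(3/4)^j/8}$:
>    - Draw $\xi\sim N(0,M_j^{-1})$.
>    - Find $(x,x')$ minimizing $f(x)+f(x')+\frac12\|\xi-x+x'\|_{M_j}^2$.
>    - Set $M_{j+1}=\rho_j^{-1}M_j+\rho_j\,\big(M_j:\nabla^2f(x):\nabla^2f(x')\big)$.
> 3. Return $M=M_k+I$.

Only the $2k$ points are stored. The Gaussian draws and minimizations, here and below, are carried out approximately by the routines of Appendix A. Our proofs account for their errors. A matrix of *size* $s$, as defined there, costs $\tilde O(s\sqrt\kappa)$ queries to use.

**Lemma 3.** *Algorithm 1 makes $O(\sqrt\kappa\log^{5/2}\kappa\,\log(\kappa\Lambda))$ gradient queries. Its output $M\succeq I$ has size $O(\log^{5/2}\kappa)$ and satisfies $\mathbb E\Phi_\pm(M)\le42\ell$.*

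The key estimate is that one round maps $\Phi$ to at most $\rho^{-1/2}\Phi+\sqrt{2\rho\ell\Phi}$ in expectation. Balancing the two terms gives the exponent $3/4$.

### 4.3 Sampling with the Rounding

A bound on $\Phi_\pm$ allows $M$ to be badly wrong on a subspace of small dimension. We repair this by smoothing the target and adding a weak confinement, both measured in $M$.

The confinement needs a center. The minimizer is a poor choice, because the direction from the minimizer to the mean may be one of the bad directions. We therefore use the $n$th tensor power of $f$ and confine the copies around their own average.

For $y=(y_1,\dots,y_n)\in\mathbb R^{nd}$ with average $\bar y$, define
$$
F(y)=\sum_if(y_i),\qquad \|y\|_{\mathbf M}^2=\sum_i\|y_i-\bar y\|_M^2+n\|\bar y\|^2,
$$
$$
\phi(y)=\min_x\Big\{F(x)+\frac1{2\eta}\|x-y\|_{\mathbf M}^2\Big\},\qquad U(y)=\phi(y)+\frac\eta2\sum_i\|y_i-\bar y\|_M^2 .
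$$
Let $\operatorname{prox}(y)$ be the minimizing $x$. For $\eta\le1/2$ we have $\frac12I\preceq\nabla^2\phi\preceq\mathbf M/\eta$, because $\mathbf M\succeq I$. It follows that
$$
\eta\,\mathbf M\preceq\nabla^2U\preceq\frac2\eta\,\mathbf M. \tag{5}
$$
So $U$ is well conditioned in the norm of $\mathbf M$, whatever the quality of $M$. The quality determines only the bias.

**Lemma 4.** *Let $n\ge C\log\kappa$ and $\eta=n^{-6}$. Let $M$ be the output of Algorithm 1, and let $p_U\propto e^{-U}$. Then*
$$\mathbb E\,W_2^2\big(p_U,(p^*)^{\otimes n}\big)\le Cd\log\kappa.$$

The bias is shared among the $n$ copies, so each copy is accurate when $n$ is large.

> **Algorithm 2: Sampling**
>
> 1. Run Algorithm 1. Set $n=\lceil C\epsilon^{-2}\log\kappa\rceil$, $\eta=n^{-6}$, $h=n^{-31}$ and $y=0\in\mathbb R^{nd}$.
> 2. Repeat $n^{38}$ times: draw $\xi\sim N(0,\mathbf M^{-1})$ and, for all $i$ simultaneously, set
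> $$y_i\leftarrow y_i-h\big[\eta^{-1}(y_i-\operatorname{prox}(y)_i)+\eta(y_i-\bar y)\big]+\sqrt{2h}\,\xi_i.$$
> 3. Return $y_i$ for a uniformly random index $i$.

**Theorem 5.** *For $0<\epsilon<1$, the output of Algorithm 2 is within $\epsilon D$ of $p^*$ in $W_2$. The number of gradient queries is*
$$\sqrt\kappa\cdot\mathrm{poly}(\log\kappa,1/\epsilon)+O\big(\sqrt\kappa\log^{5/2}\kappa\,\log\Lambda\big).$$

### 4.4 Fast-Forwarding the Diffusion

Pass to the slow clock by setting
$$X_s=x(2\kappa s),\qquad S_s=X_s+\tfrac12v(2\kappa s),\qquad W_s=B_{2\kappa s}/\sqrt{2\kappa}.$$
Then $W$ is a standard Brownian motion and $dS_s=-\nabla f(X_s)\,ds+\sqrt2\,dW_s$.

We average this drift. For $0<\tau\le1$, let $e^{-f_\tau}$ be the density of $p^**N(0,\tau I)$, and let
$$p_y(x)\propto\exp\big(-f(x)-\|x-y\|^2/(2\tau)\big).$$
Differentiating the convolution and using the covariance bound of Section 3.2 gives
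$$
\nabla f_\tau(y)=\mathbb E_{p_y}\nabla f(X)=\frac{y-\mathbb E_{p_y}X}\tau,\qquad \frac12I\preceq\nabla^2f_\tau\preceq\frac1\tau I. \tag{6}
$$

**Lemma 6.** *Let (1) be stationary, and let $\tau_0=\frac1{4\kappa}\le\tau\le1$. With $Z$ independent of everything else, let $Y_0=S_0+\sqrt{\tau-\tau_0}\,Z$ and*
$$dY_s=-\nabla f_\tau(Y_s)\,ds+\sqrt2\,dW_s.$$
*Then $Y$ is stationary, and $\mathbb E\|X_s-Y_s\|^2\le3\sqrt\tau\,d$ for all $s\ge0$.*

The bound involves neither $\kappa$ nor $\Lambda$. We may therefore take $\tau$ to depend on $\epsilon$ alone, and estimate the drift of $Y$ by sampling from $p_y$.

> **Algorithm 3: Fast-forwarding ULD**
>
> 1. Set $\tau=c\epsilon^4$. If $\tau<\frac1{4\kappa}$, apply the Euler method to (1) with step $c\epsilon^2/\kappa^2$ and stop.
> 2. Set $h=c\epsilon^2\tau^3$ and $y_0=x(0)$. For $k=0,1,\dots$, while $2\kappa hk\le T$:
>    - Output $\hat x(t)=y_k$ for $2\kappa hk\le t<2\kappa h(k+1)$.
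>    - Use Algorithm 2 to draw $\hat X_k$ approximately from $p_{y_k}$.
>    - Set $y_{k+1}=y_k-\frac h\tau(y_k-\hat X_k)+\sqrt2\,(W_{(k+1)h}-W_{kh})$.

**Theorem 7 (Main Result).** *Let $f$ satisfy the assumptions of Section 3.1. Let $(x(t),v(t))$ solve (1) from an initial point of law $\nu$, independent of $B$. For $0<\epsilon<1$ and $T>0$, Algorithm 3 makes*
$$
\Big(1+\frac T\kappa\Big)\sqrt\kappa\,\log\Lambda\cdot\mathrm{poly}(\log\kappa,1/\epsilon)
$$
*gradient queries, and for every $t\in[0,T]$,*
$$
\|\hat x(t)-x(t)\|_{L^2}\le\epsilon D+Ce^{-t/(16\kappa)}\,W_2(\nu,\bar p).
$$

For a stationary start, the second term vanishes. For the start $(x^*,0)$ used in [23], we have $W_2(\nu,\bar p)\le\sqrt2D$. The second term is then below $\epsilon D$ once $t\ge C\kappa\log(2/\epsilon)$, which is the order of the time at which the randomized midpoint method stops.

### 4.5 A Matching Lower Bound

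**Theorem 8.** *For each $\epsilon<1/2$ there is $c_\epsilon>0$ such that the following holds for all large $\kappa$, and all $d$ large enough in terms of $\kappa$ and $\epsilon$. Any randomized algorithm that samples within $\epsilon D$ in $W_2$ from every centered Gaussian with $I\preceq\nabla^2f\preceq\kappa I$ makes more than $c_\epsilon\sqrt\kappa$ gradient queries in the worst case.*

By Lemma 1, computing $x(T)$ from the start $(x^*,0)$ produces such a sample when $T$ is a large enough multiple of $\kappa$. Thus the power $\sqrt\kappa$ is optimal in both Theorems 5 and 7.

## A Computing with Implicit Matrices

A *network of size $s$* is a function of $z_1,\dots,z_r\in\mathbb R^d$ of the form
$$
\mathcal E(z)=\sum_{e=1}^sc_e\,\psi_e\Big(\sum_ia_{ei}z_i-b_e\Big).
$$
The scalars $c_e>0$ and $a_{ei}$ and the vectors $b_e$ are known. Each $\psi_e$ is $f$, or $\frac12\|\cdot\|^2$, or $\frac12\|\cdot\|^2_{\nabla^2f(x)}$ for a known point $x$. We require the $r\times r$ matrix $Q_0=\sum_ec_ea_ea_e^T$ to be nonsingular, so $r\le s$.

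A matrix $M$ has *size $s$* if $\frac12\|w\|_M^2=\min_z\mathcal E(w,z)$ for a network of size $s$ that is a quadratic form.

**Lemma 9.** *Let $0<\delta<1$. Each of the following tasks takes $O(s\sqrt\kappa\log(s\kappa/\delta))$ gradient queries.*

*(a) Given a network $\mathcal E$ of size $s$ and a point $z^0$, find $z$ with $\mathcal E(z)-\min\mathcal E\le\delta\,\mathcal E(z^0)$.*

*(b) Given $M$ of size $s$, draw $\hat\xi$ that can be coupled to $\xi\sim N(0,M^{-1})$ with $\mathbb E\|\hat\xi-\xi\|_M^2\le\delta^2d$.*

**Proof.** Suppose first that Hessian-vector products are exact. Every $\psi_e$ has Hessian between $I$ and $\kappa I$, so
$$Q_0\otimes I\preceq\nabla^2\mathcal E\preceq\kappa\,Q_0\otimes I.$$
The change of variables $R=Q_0^{-1/2}\otimes I$ needs no queries and makes the condition number at most $\kappa$. A gradient of $\mathcal E$ costs $O(s)$ queries. Since $\mathcal E\ge0$, Nesterov's accelerated method gives (a).

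For (b), let $Q=\nabla^2\mathcal E$. Since $M$ is a Schur complement of $Q$, the $w$-block of $R(RQR)^{-1/2}Z\sim N(0,Q^{-1})$ has law $N(0,M^{-1})$. Chebyshev approximation gives a polynomial $q$ of degree $O(\sqrt\kappa\log(s\kappa/\delta))$ with $|\sqrt\lambda\,q(\lambda)-1|\le\delta/\sqrt s$ on $[1,\kappa]$. Replacing $(RQR)^{-1/2}$ by $q(RQR)$ causes an expected squared error of at most $\delta^2d$ in the $Q$-norm. That norm dominates the $M$-norm of the $w$-block.

Finally, by (3), the quotient $(\nabla f(x+\sigma w)-\nabla f(x))/\sigma$ with $\sigma=\delta'/(\Lambda\|w\|)$ is within $\delta'\|w\|$ of $\nabla^2f(x)w$. Its cost does not depend on $\delta'$. Both routines are recursions of known finite length with known Lipschitz constants. We run them with $\delta/2$ and take $\delta'$ small enough. ∎

## B Discretization Error

One estimate covers all our uses of the Euler method.

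**Lemma 10.** *Let $dY_t=b(Y_t)\,dt+\Sigma\,dW_t$ be stationary in a Euclidean space. Suppose $b$ is $\beta$-Lipschitz and $\langle b(y)-b(y'),y-y'\rangle\le-\mu\|y-y'\|^2$, where $0<\mu\le1\le\beta$. For $h\le\mu/\beta^2$, let*
$$y_{k+1}=y_k+h\,b(y_k)+h\zeta_k+\Sigma(W_{(k+1)h}-W_{kh})+e_k,\qquad r_k=\|y_k-Y_{kh}\|_{L^2}.$$
*Assume that $\mathbb E[\zeta_k\mid y_k,Y_{kh}]=0$, that $\|\zeta_k\|_{L^2}$, $\|b(Y_0)\|_{L^2}$ and $\|\Sigma\|_F$ are at most $G$, and that $\|e_k\|_{L^2}\le\frac{\mu h}4(r_k+a)$. Then*
$$r_k\le e^{-\mu hk/4}r_0+a+10\beta G\sqrt h/\mu.$$
*Moreover, $\|Y_t-Y_{kh}\|_{L^2}\le2G\sqrt h$ for $kh\le t\le(k+1)h$.*

**Proof.** The last claim follows from $hG+\sqrt h\,G\le2G\sqrt h$. The map $y\mapsto y+hb(y)$ multiplies squared distances by at most $1-2\mu h+h^2\beta^2\le1-\mu h$. Since $\zeta_k$ is centered,
$$
r_{k+1}\le\sqrt{(1-\mu h)r_k^2+h^2G^2}+2\beta Gh^{3/2}+\frac{\mu h}4(r_k+a).
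$$
The square root is an increasing, $(1-\mu h/2)$-Lipschitz function of $r_k$, with fixed point $r_*=G\sqrt{h/\mu}$. Therefore
$$
(r_{k+1}-r_*)_+\le\Big(1-\frac{\mu h}4\Big)(r_k-r_*)_++2\beta Gh^{3/2}+\frac{\mu h}4(r_*+a).
$$
Iterate, and use $r_*\le\beta G\sqrt h/\mu$. ∎

## C Analysis of Algorithm 1

Convexity of $g$, the identity $g(0)=0$ and the Fenchel–Young inequality give
$$
\|z\|_K\le\max\{1,g(z)/d\},\qquad \|p\|_{K^\circ}\le d+g^*(p). \tag{7}
$$
A linear change of coordinates preserves (4), (7) and $\Phi_\pm$, if $A$ transforms as a covariance and $M$ as a quadratic form. The next lemma uses only (4) and (7), so it holds in any coordinates.

**Lemma 11.** *Let $z$ minimize $g(z)+\frac12\|Z-z\|^2$. Put $P=(I+\nabla^2g(z))^{-1}$ and $S=A^{1/2}$. Then*
$$\mathbb E\operatorname{tr}\big(S(I-P)\big)\le\tfrac32\ell d,\qquad \mathbb E\operatorname{tr}\big(S^{-1}P\big)\le\tfrac32\ell d.$$

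**Proof.** Let $p=Z-z=\nabla g(z)$. As functions of $Z$, the vectors $z$ and $p$ have Jacobians $P$ and $I-P$. Both $g(z)$ and $g^*(p)$ are nonnegative, and their sum is $\langle z,p\rangle\le\|Z\|^2/4$. Hence
$$
\mathbb E\operatorname{tr}\big(S(I-P)\big)=\mathbb E\langle p,SZ\rangle\le\mathbb E\Big[\Big(d+\frac{\|Z\|^2}4\Big)\|SZ\|_K\Big]\le\frac32\ell d.
$$
The first step is Gaussian integration by parts and the second is (7). The third uses Cauchy–Schwarz, (4) and $\mathbb E\|Z\|^4\le3d^2$. In the same way,
$$
\mathbb E\operatorname{tr}\big(S^{-1}P\big)=\mathbb E\langle z,S^{-1}Z\rangle\le\mathbb E\Big[\Big(1+\frac{\|Z\|^2}{4d}\Big)\|S^{-1}Z\|_{K^\circ}\Big]\le\frac32\ell d.\qquad∎
$$

**Proof of Lemma 3.** *Size.* If the network $\mathcal E_j$ represents $M_j$, then by (2) the matrix $M_{j+1}$ is represented by the positive definite form
$$
\rho_j^{-1}\mathcal E_j(w,z)+\rho_j\Big[\mathcal E_j(w-a-a',z')+\tfrac12\|a\|^2_{\nabla^2f(x)}+\tfrac12\|a'\|^2_{\nabla^2f(x')}\Big].
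$$
So the sizes satisfy $s_{j+1}=2s_j+2$. Since $\log2/\log(4/3)<5/2$, the size of $M$ is $O(2^k)=O(\log^{5/2}\kappa)$.

We also have $\rho_j^{-1}M_j\preceq M_{j+1}\preceq2\rho_jM_j$ and $\prod_j2\rho_j\le8^k\sqrt\kappa$. Thus every $M_j$ has spectrum in $[\kappa^{-C},\kappa^C]$. The same product bounds $\mathcal E_j(w,0)$ by $\kappa^C\|w\|^2$.

*Initial distortion.* The two balls around $K$ and (4) give
$$
\operatorname{tr}A\le4\ell^2d,\qquad\operatorname{tr}A^{-1}\le\kappa\ell^2d/4. \tag{8}
$$
By Cauchy–Schwarz, $\Phi_+(I)\le2\ell$ and $\Phi_\pm(M_0)\le2\ell\kappa^{1/4}$.

*Inexact computation.* Condition on $M_j$. Let $(x,x')$ be the exact minimizer for an exact Gaussian $\xi$. The objective is $1$-strongly convex, and its minimizer is $\kappa^C$-Lipschitz in $\xi$. Lemma 9, started at zero, therefore computes a pair within $\delta\sqrt d$ of $(x,x')$ in $L^2$ with $O(2^j\sqrt\kappa\log(\kappa/\delta))$ queries.

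Now use coordinates in which $M_j=I$. The point $z=x-x'$ is the point of Lemma 11, and $\nabla^2g(z)=\nabla^2f(x):\nabla^2f(x')$. Define $\hat P$ as $P$ is defined, but with the two computed points. Every matrix inverted along the way has spectrum in $[\kappa^{-C},\kappa^C]$. So (3) gives
$$\mathbb E\|\hat P-P\|_F\le\kappa^C\Lambda\delta\sqrt d,$$
while (8) gives $\|S^{\pm1}\|_F\le\kappa^C\ell\sqrt d$. Taking $\delta=\kappa^{-C'}/\Lambda$ with $C'$ large, we get
$$
\mathbb E\operatorname{tr}\big(S(I-\hat P)\big)\le2\ell d,\qquad\mathbb E\operatorname{tr}\big(S^{-1}\hat P\big)\le2\ell d. \tag{9}
$$
Summing the costs over $j$ gives the stated number of queries.

*One round.* Write $\rho=\rho_j$. In these coordinates,
$$
M_{j+1}=\rho^{-1}I+\rho(I-\hat P),\qquad M_{j+1}^{-1}\preceq\rho^{-1}I+\rho\hat P.
$$
The second relation holds because $(\rho^{-1}+\rho(1-\lambda))(\rho^{-1}+\rho\lambda)\ge1$ for $\lambda\in[0,1]$. With $\|\cdot\|_*$ the nuclear norm,
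$$
\begin{aligned}
d\,\Phi_+(M_{j+1})&=\operatorname{tr}\big(\rho^{-1}S^2+\rho\,S(I-\hat P)S\big)^{1/2}\\
&\le\rho^{-1/2}\operatorname{tr}S+\rho^{1/2}\big\|(I-\hat P)^{1/2}S^{1/2}\cdot S^{1/2}\big\|_*\\
&\le\rho^{-1/2}\operatorname{tr}S+\rho^{1/2}\sqrt{\operatorname{tr}\big(S(I-\hat P)\big)\operatorname{tr}S}.
\end{aligned}
$$
The second step is subadditivity of $N\mapsto\operatorname{tr}N^{1/2}$ on positive semidefinite matrices. The third is $\|XY\|_*\le\|X\|_F\|Y\|_F$. The same computation with $S^{-1}$ and $\hat P$ bounds $\Phi_-$. Since $\operatorname{tr}S^{\pm1}=d\,\Phi_\pm(M_j)$, Jensen's inequality and (9) give
$$
\mathbb E\Phi_\pm(M_{j+1})\le\rho_j^{-1/2}\,\mathbb E\Phi_\pm(M_j)+\sqrt{2\ell\rho_j\,\mathbb E\Phi_\pm(M_j)}.
$$

*All rounds.* Let $b_j=\rho_j^2=16\kappa^{(3/4)^j/4}$, so that $b_{j+1}=2b_j^{3/4}$. By induction, $\mathbb E\Phi_\pm(M_j)\le2\ell b_j$. Our choice of $k$ gives $b_k\le16\cdot2^{1/4}<20$. Adding $I$ decreases $\Phi_-$, and increases $\Phi_+$ by at most $\Phi_+(I)\le2\ell$. ∎

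## D Analysis of Algorithm 2

### D.1 Bounds on Partition Functions

For $N\succeq0$, define the Moreau envelope
$$Q_N\psi(y)=\min_p\ \psi(y-Np)+\tfrac12p^TNp.$$
It decreases in $N$, and $Q_{N+N'}=Q_NQ_{N'}$. If $N\succ0$, then $\nabla^2Q_N\psi\preceq N^{-1}$. Upper bounds on $\nabla^2\psi$ also pass to $Q_N\psi$.

Suppose $0\preceq\nabla^2\psi\preceq H$. The substitution $y=x+N\nabla\psi(x)$ satisfies $Q_N\psi(y)\ge\psi(x)$, so
$$
\log\int e^{-Q_N\psi}\le\log\int e^{-\psi}+\log\det(I+NH). \tag{10}
$$

The next two lemmas say that smoothing far below the scale $A$, or confining far above it, has little effect on the partition function.

**Lemma 12.** *For $0<t\le\ell^{-2}$, we have $\log\int e^{-Q_{tA}f}\le\log\int e^{-f}+C\sqrt\ell\,t^{1/4}d$.*

**Proof.** Use coordinates in which $A=I$. Let $\psi=Q_{tI}f$, $V(t)=\log\int e^{-\psi}$ and $a=\ell\sqrt t\le1$. Then $0\le\psi\le f$ and $0\preceq\nabla^2\psi\preceq I/t$.

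Write $\mathrm{Ent}$ for differential entropy, and put $\mathcal F(Y)=\mathrm{Ent}(Y)-\mathbb E\psi(Y)$. The Gibbs variational principle says that $\mathcal F(Y)\le V(t)$, with equality for $X\sim e^{-\psi-V(t)}$.

The map $\mathcal T(y)=y-\frac t2\nabla\psi(y)$ is a diffeomorphism, and
$$Q_{tI/2}f(\mathcal T(y))=\psi(y)-\tfrac t4\|\nabla\psi(y)\|^2,\qquad\log\det\nabla\mathcal T\ge-t\Delta\psi.$$
Applying the variational principle for $V(t/2)$ to $\mathcal T(Y)$ gives
$$
V(t/2)\ge\mathcal F(Y)-t\,\mathbb E\Delta\psi(Y)+\frac t4\mathbb E\|\nabla\psi(Y)\|^2. \tag{11}
$$
We will construct a $Y$ with nearly maximal $\mathcal F(Y)$ and small $\mathbb E\Delta\psi(Y)$.

Take $Z$ independent of $X$. Let $\bar Z=Z\,\mathbf 1\{\sqrt t\|Z\|_K\le1/2\}$ and $\theta=\sqrt t\|\bar Z\|_K$. By (4), $\mathbb E\theta\le a$ and $\mathbb P(Z\ne\bar Z)\le4a^2$. Cauchy–Schwarz then gives $\mathbb E\|Z-\bar Z\|^2\le4ad$.

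By the definition of $K$, there are functions $x_\pm$ of $Z$ with $\sqrt t\,\bar Z=\theta(x_+-x_-)$ and $f(x_\pm)\le d$. Set $X_\pm=(1-\theta)X+\theta x_\pm$. Then $X_+-X_-=\sqrt t\,\bar Z$. Scaling of entropy and convexity of $\psi$ give
$$\mathrm{Ent}(X_\pm\mid Z)\ge\mathrm{Ent}(X)-2ad,\qquad\mathbb E\psi(X_\pm)\le\mathbb E\psi(X)+ad.$$
With $\mathrm I$ denoting mutual information, we obtain
$$
V(t)\ge\mathcal F(X_\pm)\ge V(t)+\mathrm I(X_\pm;Z)-3ad. \tag{12}
$$

In particular $\mathrm I(X_\pm;Z)\le3ad$. Apply Talagrand's inequality conditionally on $X_\pm$. For each sign, it gives a standard Gaussian $Z_\pm$, independent of $X_\pm$, with $\mathbb E\|Z-Z_\pm\|^2\le6ad$.

Next apply (11) to $X_+$, and use $V(t/2)\le V(t)$, $t\Delta\psi\le d$ and (12). This gives $t\,\mathbb E\|\nabla\psi(X_+)\|^2\le16d$.

Now let $Y=X_-+\sqrt t\,Z_-$, so that $Y-X_+=\sqrt t(Z_--\bar Z)$. Then
$$
\begin{aligned}
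t\,\mathbb E\Delta\psi(Y)&=\sqrt t\,\mathbb E\langle\nabla\psi(Y),Z_-\rangle\\
&=\sqrt t\,\mathbb E\langle\nabla\psi(Y)-\nabla\psi(X_+),Z_-\rangle+\sqrt t\,\mathbb E\langle\nabla\psi(X_+),Z_--Z_+\rangle\\
&\le\sqrt d\,\|Z_--\bar Z\|_{L^2}+4\sqrt d\,\|Z_--Z_+\|_{L^2}\le25\sqrt a\,d.
\end{aligned}
$$
The first step integrates by parts in $Z_-$. The second uses the independence of $Z_+$ and $X_+$. The third uses Cauchy–Schwarz and the smoothness of $\psi$.

Finally, $\mathrm{Ent}(Y)\ge\mathrm{Ent}(X_-)$, and convexity gives $\psi(Y)\le\psi(X_-)+\sqrt t\langle\nabla\psi(Y),Z_-\rangle$. Hence $\mathcal F(Y)\ge\mathcal F(X_-)-25\sqrt a\,d$. By (11) and (12),
$$V(t)-V(t/2)\le53\sqrt\ell\,t^{1/4}d.$$
Sum this over $t,t/2,t/4,\dots$, and use $V(t)\to\log\int e^{-f}$ as $t\to0$. ∎

For $N\succ0$, let
$$\Gamma(N)=-\log\sup_w\mathbb E_{p^*}e^{-\|X-w\|_N^2/2}.$$
This increases in $N$. Convolving a density with a further Gaussian cannot increase its maximum. Comparing the normalizing constants of the Gaussians with precisions $N$ and $N+N'$ therefore gives
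$$
\Gamma(N+N')\le\Gamma(N)+\tfrac12\log\det(I+N^{-1}N'). \tag{13}
$$

**Lemma 13.** *For $0<t\le1$, we have $\Gamma(tA^{-1})\le C\ell^2t^{1/4}d$.*

**Proof.** Again take $A=I$, and let $\lambda=2t^{-1/4}$. Since $g\le f$ and $\mathbb E_{p^*}f\le d$, Markov's inequality and (7) give
$$p^*(\lambda K)\ge1-1/\lambda\ge e^{-t^{1/4}}.$$
By Sudakov's inequality [22, Chapter 5], $\lambda K$ is covered by at most $\exp\big(C\lambda^2(\mathbb E\|Z\|_{K^\circ})^2/r^2\big)$ balls of radius $r$. Take $r^2=t^{-3/4}d$. By (4), one of these balls has mass at least $\exp(-C\ell^2t^{1/4}d)$. Let $w$ be its center. On that ball, $t\|X-w\|^2/2\le t^{1/4}d/2$. ∎

### D.2 Proof of Lemma 4

Let $R(y)=\frac\eta2\sum_i\|y_i-\bar y\|_M^2$, and let
$$\mathcal D=\log\int e^{-\phi}-\log\int e^{-F-R}.$$
Both $F$ and $U$ lie between $\phi$ and $F+R$. So both $(p^*)^{\otimes n}$ and $p_U$ have KL divergence at most $\mathcal D$ from the density proportional to $e^{-\phi}$. Since $\nabla^2\phi\succeq I/2$, Talagrand's inequality and the triangle inequality give
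$$W_2^2\big(p_U,(p^*)^{\otimes n}\big)\le16\,\mathcal D.$$

Set $t=\eta^{2/3}=n^{-4}\le\ell^{-2}$. Let $E$ be the orthogonal projection onto $\{y_1=\dots=y_n\}$, which has rank $d$. We have $\phi=Q_{\eta\mathbf M^{-1}}F$ and
$$\eta\mathbf M^{-1}\preceq I_n\otimes(tA+\eta M^{-1})+\eta E.$$
Apply Lemma 12 to the term $tA$. Then apply (10) to $\eta M^{-1}$ with $H=(tA)^{-1}$, and to $\eta E$ with $H=\kappa I$. This gives
$$
\log\frac{\int e^{-\phi}}{\int e^{-F}}\le Cn\sqrt\ell\,t^{1/4}d+n\log\det\Big(I+\frac\eta tM^{-1}A^{-1}\Big)+d\log(1+\kappa).
$$

For the other half, $R(y)\le\frac\eta2\sum_i\|y_i-w\|_M^2$ for every $w$. By (13) and Lemma 13,
$$
\log\frac{\int e^{-F}}{\int e^{-F-R}}\le n\,\Gamma(tA^{-1}+\eta M)\le Cn\ell^2t^{1/4}d+\frac n2\log\det\Big(I+\frac\eta tAM\Big).
$$

Use $\log(1+x)\le\sqrt x$ in both determinants, and note that $t^{1/4}=\sqrt{\eta/t}=1/n$. We get
$$\mathcal D\le d\big(C\ell^2+\Phi_+(M)+\Phi_-(M)+\log(1+\kappa)\big).$$
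Taking expectations and applying Lemma 3 finishes the proof. ∎

### D.3 Proof of Theorem 5

Condition on $M$. Step 2 of Algorithm 2 is the Euler method for
$$dY=-\mathbf M^{-1}\nabla U(Y)\,dt+\sqrt2\,\mathbf M^{-1/2}dW,$$
whose stationary law is $p_U$. We apply Lemma 10 in the norm of $\mathbf M$. By (5) and Section 3.2, we may take
$$\mu=\eta,\qquad\beta=2/\eta,\qquad G^2=2nd/\eta,\qquad\zeta_k=0.$$
Since $U$ is minimized at $0$, we also have $r_0^2\le nd/\eta$.

The proximal problem is a network of size $O(n\log^{5/2}\kappa)$. At $x=y$, with all auxiliary variables zero, its value is $F(y)\le\frac\kappa2\|y\|_{\mathbf M}^2$. By Lemma 9(a) and strong convexity, we can compute $\operatorname{prox}(y)$ to within $n^{-30}\|y\|_{\mathbf M}$.

The noise can be written as $(\xi_i'-\bar\xi'+Z/\sqrt n)_i$ with independent $\xi_i'\sim N(0,M^{-1})$. By Lemma 9(b), we can draw it to within $n^{-30}\sqrt{nd}$ in $L^2$. Hence
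$$
\|e_k\|_{L^2}\le\frac h\eta\,n^{-30}\big(r_k+\sqrt{nd/\eta}\big)+n^{-30}\sqrt{2hnd}\le\frac{\eta h}4\big(r_k+\sqrt d\big).
$$
After $n^{38}$ steps, Lemma 10 bounds the error by
$$e^{-n/4}n^{7/2}\sqrt d+\sqrt d+20\sqrt{2d}\le C\sqrt d.$$

Since $\mathbf M\succeq I$, the same bound holds in the Euclidean norm. Combine it with Lemma 4 and average over $M$. The final $y$ is then within $C\sqrt{d\log\kappa}$ of $(p^*)^{\otimes n}$ in $W_2$. A uniformly random block is therefore within $C\sqrt{d\log\kappa/n}\le\epsilon\sqrt d$ of $p^*$.

Each step costs $O(n\sqrt\kappa\log^{5/2}\kappa\,\log(n\kappa))$ queries, so all steps together cost $O(n^{43}\sqrt\kappa)$. Lemma 3 gives the remaining term. ∎

## E Proof of Theorem 7

We first show that the fluctuation of the force under $p_y$ is nearly uncorrelated with every Lipschitz function.

**Lemma 14.** *If $\varphi:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $w\in\mathbb R^d$, then*
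$$\big|\mathrm{Cov}_{p_y}\big(\varphi(X),\,w^T\nabla f(X)\big)\big|\le\sqrt{\tau\,w^T\nabla^2f_\tau(y)\,w}.$$

**Proof.** Let $(X,X')$ be an optimal coupling of $p_y$ and $p_{y'}$. Talagrand's inequality in both directions gives
$$
\mathbb E\|X'-X\|^2\le\tau\big(\mathrm{KL}(p_y\|p_{y'})+\mathrm{KL}(p_{y'}\|p_y)\big)=\langle y'-y,\mathbb EX'-\mathbb EX\rangle. \tag{14}
$$
Expanding the square and using (6), we get
$$\mathbb E\|X'-X-(y'-y)\|^2\le\tau\langle y'-y,\nabla f_\tau(y')-\nabla f_\tau(y)\rangle.$$
Take $y'=y+\sigma w$. The vector $X'-\sigma w$ has density proportional to $\exp(-f(x+\sigma w)-\|x-y\|^2/(2\tau))$. So the derivative of $\mathbb E\varphi(X'-\sigma w)$ at $\sigma=0$ is minus the covariance in the statement. The last display bounds this derivative. ∎

**Proof of Lemma 6.** Let $\hat Y_s=S_s+\sqrt{\tau-\tau_0}\,Z$. At stationarity, $S_s-X_s\sim N(0,\tau_0I)$ is independent of $X_s$. Hence $\hat Y_s$ has density $e^{-f_\tau}$, and the law of $X_s$ given $\hat Y_s=y$ is $p_y$. Since $Y_0=\hat Y_0$, the process $Y$ is stationary.

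Fix a slow time $T$. Let $\Psi_s$ be the flow of the equation for $Y$ from time $s$ to time $T$, and let $J_s=\nabla\Psi_s(\hat Y_s)$. The processes $Y$ and $\hat Y$ have the same additive noise. After subtracting it, we can differentiate $\Psi_s(\hat Y_s)$ in $s$ as for an ODE. This gives
$$
Y_T-\hat Y_T=\int_0^TJ_s\zeta_s\,ds,\qquad\zeta_s=\nabla f(X_s)-\nabla f_\tau(\hat Y_s).
$$
Because $Y_T$ and $\hat Y_T$ have the same second moment,
$$
\mathbb E\|X_T-Y_T\|^2=\mathbb E\|X_T-\hat Y_T\|^2-2\mathbb E\langle X_T,Y_T-\hat Y_T\rangle=\tau d-2\int_0^T\mathbb E\langle X_T,J_s\zeta_s\rangle\,ds. \tag{15}
$$

Put $\theta=\tau_0/\tau$ and $N_s=S_s-X_s-\theta(\hat Y_s-X_s)$. By Gaussian regression, $N_s$ is independent of $(X_s,\hat Y_s)$. Condition on $\hat Y_s=y$, on $N_s$, and on the increments of $W$ after time $s$. Then $J_s$ is fixed, $X_s$ has law $p_y$, and $\zeta_s$ is centered by (6).

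Under this conditioning, position plus velocity equals $2S_s-X_s$, which is $(1-2\theta)X_s$ plus a constant. By Lemma 1, $X_T$ is thus a $\sqrt2e^{-(T-s)}$-Lipschitz function of $X_s$. Apply Lemma 14 to each coordinate of $X_T$, with $w$ the corresponding row of $J_s$. Cauchy–Schwarz gives
$$
|\mathbb E\langle X_T,J_s\zeta_s\rangle|\le\sqrt2\,e^{-(T-s)}\sqrt{\tau d\,q_s},\qquad q_s=\mathbb E\operatorname{tr}\big(J_s\nabla^2f_\tau(\hat Y_s)J_s^T\big).
$$

The vectors $\hat Y_s$ and $Y_s$ have the same law, and both are independent of the later increments of $W$. So we may compute $q_s$ with $Y_s$ in place of $\hat Y_s$. Along $Y$, the matrix $\tilde J_s=\nabla\Psi_s(Y_s)$ satisfies $\frac d{ds}\tilde J_s=\tilde J_s\nabla^2f_\tau(Y_s)$ and $\tilde J_T=I$. Therefore
$$2\int_0^Tq_s\,ds=d-\mathbb E\|\tilde J_0\|_F^2\le d.$$
By (15) and Cauchy–Schwarz in $s$, we conclude that $\mathbb E\|X_T-Y_T\|^2\le\tau d+\sqrt{2\tau}\,d\le3\sqrt\tau\,d$. ∎

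**Proof of Theorem 7.** Let $\omega=W_2(\nu,\bar p)$. Couple the initial point optimally to a stationary one, independently of $B$, and run both with $B$. By Lemma 1, their positions at time $t$ are within $\sqrt3e^{-t/(2\kappa)}\omega$ in $L^2$. It remains to compare the output with the stationary solution.

Suppose first that $\tau<\frac1{4\kappa}$, so that $\kappa=O(\epsilon^{-4})$. Lemma 10 applies to (1) in the coordinates $(x,x+v)$, with $\mu=1/(2\kappa)$, $\beta=3$ and $G=2\sqrt d$. The step $c\epsilon^2/\kappa^2$ gives the claimed error with $(1+T/\kappa)\,\mathrm{poly}(1/\epsilon)$ queries.

Otherwise, let $Y$ be the process of Lemma 6. We first specify how $\hat X_k$ is drawn, since Algorithm 2 needs an exact minimizer. Run Nesterov's method from $0$ on $f(x)+\|x-y_k\|^2/(2\tau)$. After $O(\sqrt\kappa\log(\kappa/\epsilon))$ queries, it gives a point $\tilde x$ for which $y'=\tilde x+\tau\nabla f(\tilde x)$ satisfies
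$$\|y'-y_k\|\le c\epsilon\tau\|y_k\|.$$

The point $\tilde x$ is the exact mode of $p_{y'}$. The potential of $p_{y'}$ is $(1+1/\tau)$-strongly convex, and its parameters $\kappa$ and $\Lambda$ are no larger than those of $f$. Run Algorithm 2 on it with accuracy $c\epsilon\sqrt\tau$. By (14), $W_2(p_{y'},p_{y_k})\le\|y'-y_k\|$. So by Theorem 5, given $y_k$, we can couple $\hat X_k$ to an exact sample $X_k^\circ\sim p_{y_k}$ so that
$$\|\hat X_k-X_k^\circ\|_{L^2}\le c\epsilon\tau\big(\sqrt d+\|y_k\|_{L^2}\big).$$

By (6), the iteration has the form of Lemma 10 with
$$b=-\nabla f_\tau,\qquad\zeta_k=\frac{X_k^\circ-\mathbb E[X_k^\circ\mid y_k]}\tau,\qquad e_k=\frac h\tau(\hat X_k-X_k^\circ).$$
We may take $\mu=1/2$, $\beta=1/\tau$ and $G=\sqrt{2d/\tau}$. Since $\|y_k\|_{L^2}\le r_k+\sqrt{2d}$, the condition on $e_k$ holds with $a=\epsilon\sqrt d/4$. Also $r_0\le\omega+\sqrt{\tau d}$. For $kh\le s<(k+1)h$, Lemmas 10 and 6 give
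$$
\|y_k-X_s\|_{L^2}\le e^{-hk/8}\omega+\frac\epsilon4\sqrt d+C\Big(\sqrt{h/\tau^3}+\tau^{1/4}\Big)\sqrt d\le2e^{-s/8}\omega+\epsilon\sqrt d.
$$
Substituting $s=t/(2\kappa)$ proves the error bound. There are at most $1+T/(2\kappa h)$ calls to Algorithm 2, each with accuracy $\mathrm{poly}(\epsilon)$. This proves the query bound. ∎

## F Proof of Theorem 8

Fix a small $\delta>0$ and a large $R$, both depending only on $\epsilon$. Let $\kappa\ge2R$ and $q=\lfloor c_\epsilon\sqrt\kappa\rfloor\ge1$.

*The spectrum.* Let $\lambda_0,\dots,\lambda_q$ be the extremal points of the degree-$q$ Chebyshev polynomial on $[R,\kappa]$, with Lagrange basis $l_0,\dots,l_q$. The numbers $l_j(1)$ are nonzero and alternate in sign. Hence, for $c_\epsilon$ small,
$$
\Theta:=\sum_j|l_j(1)|=T_q\Big(1+\frac{2(R-1)}{\kappa-R}\Big)\le\cosh\big(3q\sqrt{R/\kappa}\big)\le1+\delta.
$$
Put $\nu_j=|l_j(1)|/\Theta$. By interpolation and Cauchy–Schwarz, every polynomial $P$ of degree at most $q$ satisfies
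$$
P(1)^2\le(1+\delta)^2\sum_j\nu_jP(\lambda_j)^2. \tag{16}
$$

Let $f(x)=\frac12x^THx$, where $H$ has Haar-random eigenvectors. Up to rounding, give the eigenvalue $1$ multiplicity $d/2$, and give $\lambda_j$ multiplicity $\nu_jd/2$. Write $\Pi$ and $\Pi_j$ for the corresponding eigenprojections. We let $d\to\infty$ with everything else fixed.

*The output.* Condition on the algorithm's randomness. Let $x_1,\dots,x_q$ be its queries and $x_{q+1}$ its output. Define unit vectors $w_i$ recursively as follows. Let $\mathcal K_i$ be the span of the list
$$\mathcal L_i=(H^aw_l:\ 1\le l\le i,\ 0\le a\le i+1-l).$$
Choose $w_{i+1}\perp\mathcal K_i$ by a fixed rule so that $x_{i+1}\in\mathcal K_i+\mathbb Rw_{i+1}$. The list $\mathcal L_i$ determines the first $i$ answers, and hence $w_{i+1}$.

Given $\mathcal L_i$, the law of $H$ is invariant under conjugation by orthogonal maps that fix $\mathcal K_i$ pointwise. This follows by induction. Given $\mathcal L_i$, the list $\mathcal L_{i+1}$ is an equivariant function of $H$ under the maps that fix $\mathcal K_i$ and $w_{i+1}$. Conditioning on it preserves invariance under its stabilizer.

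Consequently, the numbers $\langle w_{i+1},\Pi_jw_l\rangle$ for $l\le i+1$ have the same law as if $w_{i+1}$ were a fresh uniform unit vector in $\mathcal K_i^\perp$. The dimension of $\mathcal K_i$ is bounded independently of $d$. So the Gram matrix $(\langle w_l,\Pi_jw_{l'}\rangle)_{l,l'}$ tends in probability to $\frac{\nu_j}2I$, uniformly over algorithms. The Gram matrix for $\Pi$ tends to $\frac12I$ in the same way.

The output has the form $X=\sum_lP_l(H)w_l$ with $\deg P_l\le q$. With probability $1-o(1)$, it therefore satisfies
$$\|\Pi X\|^2=\big(\tfrac12+o(1)\big)\sum_lP_l(1)^2,\qquad\|\Pi_jX\|^2=\big(\tfrac{\nu_j}2+o(1)\big)\sum_lP_l(\lambda_j)^2.$$
By (16), this implies $\|\Pi X\|\le(1+2\delta)\|(I-\Pi)X\|$. By averaging, there is a fixed $H$ for which this inequality holds with probability $1-o(1)$ over the algorithm's randomness.

*The target.* With probability $1-o(1)$, a sample $Y\sim N(0,H^{-1})$ satisfies
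$$\|\Pi Y\|\ge(1-o(1))\sqrt{d/2},\qquad\|(I-\Pi)Y\|\le(1+o(1))\sqrt{d/(2R)}.$$
The function $x\mapsto\|\Pi x\|-(1+2\delta)\|(I-\Pi)x\|$ is $\sqrt{1+(1+2\delta)^2}$-Lipschitz. Thus every coupling has
$$
\|X-Y\|_{L^2}\ge\left(\frac{1-(1+2\delta)R^{-1/2}}{\sqrt2\,\sqrt{1+(1+2\delta)^2}}-o(1)\right)\sqrt d.
$$
The fraction tends to $1/2$ as $\delta\to0$ and $R\to\infty$, so it exceeds $\epsilon$ for suitable $\delta$ and $R$. ∎
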